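\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{{\mathbb R}}
\newcommand{\D}{{\cal D}}
\newcommand{\Pol}{{\cal P}}

\title{Uniqueness of the entropy function of a regular generalised exponential family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract}
Naudts' uniqueness theorem compares two entropy functions which produce one statistical model with the same Lagrange multipliers. Here the assumption on the multipliers is removed. The model is taken to be regular: its probabilities are positive, and the derivatives of the terms of its entropy are all strictly concave or all strictly convex. For $n\ge 3$ parameters it is shown that every open piece of the model, as a set of distributions, determines the entropy up to an explicit affine equivalence, unless the energy levels form a pyramid or a circuit. The comparison is with all entropies using at most $n$ constraints, on the probability values that occur. For finite alphabets both exceptions are genuine. If there are at least $2n+2$ events, with levels in general position, then changing the entropy non-affinely at every event requires at least $2n-1$ constraints, and this bound is attained. For two parameters sufficient conditions are given. For one parameter uniqueness can fail even with common multipliers.

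\section{Introduction}

An entropy function $I(p)=\sum_a h_a(p_a)$ and Hamiltonians $H=(H_1,\dots,H_n)$ determine a family of maximum entropy distributions $p_\theta$. With $f_a=-h_a'$, the non-vanishing probabilities satisfy
\begin{equation}\label{eq:model}
f_a(p_{\theta,a})=-\alpha(\theta)-\theta\cdot H(a).
\end{equation}
The Boltzmann-Gibbs-Shannon entropy gives the exponential families. Other choices give the distributions of Tsallis \cite{T88} and the deformed exponential families of \cite{N04}.

Naudts \cite{N08} studied the inverse problem. His uniqueness theorem \cite[Theorem 4]{N08} states that if one model belongs to the generalised exponential families of two entropies, and if its probabilities take every value in $(0,1)$ on an open set of parameters, then the entropies are proportional. His definition requires that the same parameters $\theta$ are the Lagrange multipliers for both entropies, and his proof depends on this. However, the multipliers are not part of the distributions, and they may change when the entropy is changed. The question therefore remains whether two families can have an open piece in common as sets of distributions.

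Two kinds of results come close to this question. If the constraints may be varied, then the maximisers determine the entropy up to the obvious changes; see Csisz\'ar \cite{C91} and, for sufficiently rich families of constraints, \cite[Theorem 5.6]{DCL26}. For a single model, Nagaoka \cite{Na17} and Ohara and Ishi \cite{OI17} have characterised the submanifolds of the simplex which are autoparallel for two of Amari's $\alpha$-connections. There, both deformations are prescribed to be powers or the logarithm. In the present paper there is a single model, and the second entropy, its Hamiltonians and its multipliers are all unknown.

The main result concerns regular models. These have positive probabilities, and the $f_a$ are all strictly concave or all strictly convex. For $n\ge3$ the answer depends only on the set of energy levels $H(a)\in\R^n$. Every open piece of the model determines the entropy, among entropies using at most $n$ Hamiltonians, if this set is neither a pyramid nor a circuit (Theorem \ref{thm:main}). For finite alphabets the condition is also necessary (Theorem \ref{thm:converse}). No differentiability of the $f_a$ is assumed. Regularity is not a hypothesis of \cite{N08}, but these local conclusions can fail without it.

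Sections 2 and 3 fix the setting. Sections 4 to 6 turn the comparison of two entropies into a problem of linear algebra, which is solved in Section 7. The uniqueness theorem and its converse are proved in Sections 8 and 9. Section 10 returns to common multipliers, where regular models with $n\ge2$ have no exceptions. Section 11 allows the second entropy more than $n$ Hamiltonians. Section 12 contains examples which show the need for the hypotheses. One of them shows that Theorem 4 of \cite{N08} does not hold as stated for $n=1$. A discussion follows in Section 13.

\section{Entropies and constraints}

The alphabet $A$ is finite or countable, and its elements are called events. As in \cite{N08}, an entropy is a function $I(p)=\sum_a h_a(p_a)$, where each $h_a$ is continuous and strictly concave on $[0,1]$, vanishes at $0$ and $1$, and has a continuous derivative $-f_a$ on $(0,1]$. It is \emph{non-stochastic} if $h_a$ does not depend on $a$.

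Every continuous strictly increasing function on a compact subinterval of $(0,1)$ extends to such an $f_a$: one only has to arrange that the extension has integral zero. In examples it therefore suffices to give $f_a$ on such an interval.

Products and quotients of functions on $A$ are taken pointwise. For spaces $S,T$ of functions, $ST$ is the span of the products, and $S_C$ is the space of restrictions to $C\subset A$. The space $\R^C$ is identified with the functions vanishing outside $C$. The indicator function of $a$ is $1_a$.

A distribution $p$ satisfies the \emph{maximum entropy principle} for $I$ and $K_1,\dots,K_m$ if $I(p)$ and the expectations of the $K_j$ are finite, and no distribution with the same expectations has larger entropy. The following fact is standard.

\begin{lemma}\label{lem:stat}
Let $W$ be the span of $1,K_1,\dots,K_m$, and let all $p_a$ be positive. If $p$ satisfies the maximum entropy principle, then $(f_a(p_a))_a\in W$. For finite $A$ the converse holds.
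\end{lemma}

\begin{proof}
Let $c$ be finitely supported and orthogonal to $W$. For small $|\epsilon|$ the distribution $p+\epsilon c$ has the same expectations as $p$. Hence $\sum c_af_a(p_a)=0$. Since $W$ is finite-dimensional, a function orthogonal to all such $c$ belongs to $W$. The converse follows from $I(q)\le I(p)-\sum(q_a-p_a)f_a(p_a)$.
\end{proof}

\section{Regular models}

From now on $I_1$ and $I_2$ are entropies, with increasing functions $f_a$ and $g_a$ respectively. The distinct points among the $H(a)\in\R^n$ are called the \emph{levels}. The span of $1,H_1,\dots,H_n$ is denoted $V$.

\begin{definition}
A family $(p_\theta)_{\theta\in\D}$ of probability distributions is a regular model for $I_1$ if
\begin{enumerate}
\item $\D\subset\R^n$ is non-empty, open and connected, and the levels do not lie in a hyperplane;
\item $p_{\theta,a}>0$ and (\ref{eq:model}) hold for all $\theta\in\D$ and $a\in A$;
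\item each $f_a$ is strictly concave on an interval containing $R_a=\{p_{\theta,a}:\theta\in\D\}$, or each $f_a$ is strictly convex on such an interval.
\end{enumerate}
\end{definition}

The third condition holds for the Boltzmann-Gibbs-Shannon entropy and for the Tsallis entropies with $q>0$, $q\ne2$. A model with cutoff can be treated on a connected open set where its support is constant, with that support as alphabet.

\begin{definition}
The entropy $I_2$ is compatible with the model, with $m$ Hamiltonians, if there exist $K_1,\dots,K_m$ such that every $p_\theta$ satisfies the maximum entropy principle for $I_2$ and $K_1,\dots,K_m$.
\end{definition}

Nothing is assumed about the multipliers of $I_2$, and the $g_a$ need not be concave or convex. The span of $1,K_1,\dots,K_m$ is denoted $W$.

\begin{definition}
A set which affinely spans $\R^n$ is a pyramid if all its points but one lie in a hyperplane. A circuit is a minimal affinely dependent set.
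\end{definition}

The levels form a pyramid exactly when the indicator function of some level belongs to $V$. A spanning set is neither a pyramid nor a circuit exactly when it is not a pyramid and has at least $n+3$ points.

\begin{lemma}
If the $f_a$ are strictly concave, then $\alpha$ is strictly convex on every ball in $\D$. If they are strictly convex, then $\alpha$ is strictly concave there.
\end{lemma}

\begin{proof}
Let $\bar\theta$ be a proper convex combination of two distinct parameters, and let $\bar\alpha$ be the same combination of the values of $\alpha$. The two distributions differ, because the levels span $\R^n$. In the first case the inverses $f_a^{-1}$ are strictly convex, so that
\[
\sum_a f_a^{-1}\big(-\bar\alpha-\bar\theta\cdot H(a)\big)<1=\sum_a f_a^{-1}\big(-\alpha(\bar\theta)-\bar\theta\cdot H(a)\big).
\]
This gives $\alpha(\bar\theta)<\bar\alpha$. In the second case the inequalities are reversed.
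\end{proof}

In the first case put $x_a=-f_a(p_{\theta,a})$ and $y_a=-g_a(p_{\theta,a})$. In the second case omit both minus signs, and replace $\theta,\alpha$ by $-\theta,-\alpha$. If $I_2$ is compatible, one has in both cases
\begin{equation}\label{eq:basic}
x_a=\alpha(\theta)+\theta\cdot H(a),\qquad y_a=F_a(x_a),\qquad y(\theta)\in W,
\end{equation}
with $\alpha$ strictly convex and each $F_a$ continuous and strictly increasing. The normalisation reads
\begin{equation}\label{eq:norm}
\sum_aE_a(x_a)=1,
\end{equation}
where the $E_a$ are monotone, and all strictly convex or all strictly concave.

The aim is to show that $F_a$ is affine on $x_a(\D)$, that is, that $g_a$ is an affine function of $f_a$ on $R_a$. The function $x_a$ is not constant on any open set, so the coefficients found on overlapping balls agree. In the proofs $\D$ is therefore taken to be a ball.

\section{Generic parameters}

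Throughout Sections 4 to 8 it is assumed that $n\ge2$. The gradient $\xi(\theta)=\nabla\alpha(\theta)$ exists almost everywhere. It is continuous on its domain, and $\alpha$ is strictly differentiable at each point of that domain \cite[Sections 24, 25]{R70}. Since the Hessian of $\alpha$ may be degenerate almost everywhere, the next statement needs a proof.

\begin{lemma}\label{lem:null}
If $P$ is a non-zero polynomial, then $P(\xi(\theta))\ne0$ for almost all $\theta$.
\end{lemma}

\begin{proof}
Take a counterexample $P$ of least degree. There is a compact set $E$ of positive measure on which $\xi$ exists, $P(\xi)=0$, and $\nu=\nabla P(\xi)$ does not vanish. Let $\Delta$ denote the difference between two distinct points of $E$. Strict convexity and Taylor's formula give
\[
\Delta\theta\cdot\Delta\xi>0,\qquad |\Delta\nu|\le C|\Delta\xi|,\qquad |\nu\cdot\Delta\xi|\le C|\Delta\xi|^2,
\]
where $\nu$ may be taken at either point. For $|t|<1/(2C)$ put $\Psi_t=\theta+\xi+t\nu$ on $E$. The first inequality implies $|\Delta\theta+\Delta\xi|\ge\max(|\Delta\theta|,|\Delta\xi|)$, so that $|\Delta\Psi_t|\ge|\Delta\theta|/2$. Hence the compact set $\Psi_t(E)$ has positive measure.

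Suppose $\Psi_t(\theta)=\Psi_{t'}(\theta')$. If $\theta\ne\theta'$, the scalar product with $\Delta\xi$ gives $\Delta\theta\cdot\Delta\xi\le0$, which is false. So $\theta=\theta'$, and then $t=t'$. The $\Psi_t(E)$ are thus uncountably many disjoint sets of positive measure, which is impossible.
\end{proof}

A \emph{frame} is a finite set $B\subset A$ whose events have distinct levels, not all in one hyperplane. Given a frame, a vector $\xi$ is \emph{generic} if $-\xi$ lies on no hyperplane spanned by points of $H(B)$. A parameter $\theta$ is generic if $\xi(\theta)$ exists and is generic. By Lemma \ref{lem:null} almost all parameters are generic.

\begin{lemma}\label{lem:coord}
Let $\theta_0$ be generic, and let $C\subset B$ consist of at most $n$ events with affinely independent levels. Then the $x_a$, $a\in C$, are part of a bi-Lipschitz coordinate system near $\theta_0$. If measurable functions $G_a$ satisfy $\sum_{a\in C}G_a(x_a)=0$ almost everywhere near $\theta_0$, then each $G_a$ is almost everywhere constant near $x_a(\theta_0)$.
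\end{lemma}

\begin{proof}
The gradients $\xi(\theta_0)+H(a)$, $a\in C$, are linearly independent. Complete the $x_a$ by linear functions and apply the inverse function theorem for strictly differentiable maps. The second statement follows from Fubini's theorem.
\end{proof}

The next two lemmas are used to pass from generic parameters to all of $\D$.

\begin{lemma}\label{lem:level}
Let $t$ be interior to $x_a(\D)$ and let $\Gamma=\{\theta\in\D:x_a(\theta)=t\}$. A non-zero linear function maps every non-empty relatively open subset of $\Gamma$ onto a set with interior points.
\end{lemma}

\begin{proof}
The set $\Gamma$ is the boundary in $\D$ of the non-empty open convex set $\{x_a<t\}$. It is therefore a topological manifold of dimension $n-1\ge1$. Suppose a connected open piece of it lies in a hyperplane. By invariance of domain this piece contains a segment, which contradicts strict convexity. So the linear function maps the piece onto a non-degenerate interval.
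\end{proof}

\begin{lemma}\label{lem:cont}
Suppose that $y_a$ is a finite linear combination of other functions $y_b$. For each of these $b$ suppose that $F_b$ is affine, or that $H(b)\ne H(a)$ and $F_b$ is locally affine on a dense open subset of $x_b(\D)$. Then $F_a$ is affine.
\end{lemma}

\begin{proof}
Take $t$ and $\Gamma$ as in Lemma \ref{lem:level}. On $\Gamma$ one has $x_b=t+\theta\cdot(H(b)-H(a))$. Hence, for each $b$, the points near which $y_b$ is an affine function of $x_b$ form a dense open subset of $\Gamma$. Near a point common to these sets,
\[
y_a=\rho x_a+\theta\cdot v+\gamma
\]
with constant $\rho,v,\gamma$. As $y_a$ is constant on $\Gamma$, Lemma \ref{lem:level} gives $v=0$. The point is not a local extremum of $x_a$, so $F_a$ is affine near $t$. Since $t$ is arbitrary and $F_a$ is continuous, it is affine on $x_a(\D)$.
\end{proof}

\section{Smoothness of the second entropy}

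In Sections 5 to 7 a frame $B$ is fixed, and $V,W$ stand for $V_B,W_B$. Gaining smoothness by integrating a functional equation is a classical device; see \cite{J05}. Here the inner functions $x_a$ are only convex.

\begin{lemma}\label{lem:dc}
Let $a\in B$ with $1_a\notin W$, and let $\theta_0$ be generic. Near $x_a(\theta_0)$ the function $F_a$ is a difference of convex functions.
\end{lemma}

\begin{proof}
There is a relation $\sum_{b\in B}c_bF_b(x_b)=0$ with $c_a\ne0$. Restrict $\theta$ to a plane through $\theta_0$ on which the differentials $dx_b$ at $\theta_0$ are pairwise independent. Put $u=x_a$. For $b\ne a$ the function $s_b=x_b-x_a$ is affine. Choose an affine function $v$, vanishing at $\theta_0$, whose differential is proportional neither to $du$ nor to any $ds_b$. Then $(u,v)$ are local coordinates on the plane.

The function $u$ is convex in the affine coordinates $(s_b,v)$. Near $\theta_0$ it is strictly monotone in $v$, because $du$ and $ds_b$ are independent. Solving for $v$ gives $v=\eta_b(u,x_b)$, where $\eta_b$ is convex or concave. It is strictly monotone in its second argument, because $du$ and $dv$ are independent.

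Choose a small interval $[w_-,w_+]$ around $x_b(\theta_0)$. For small $\delta>0$, common to all $b$, and for $u$ near $x_a(\theta_0)$, its image under $\eta_b(u,\cdot)$ contains $[-\delta,\delta]$. Introduce the odd function
\[
\chi(v)=\max(v,-\delta)-\max(v,\delta)+\delta ,
\]
which truncates $v$ at $\pm\delta$. Substitution and partial integration give
\[
\int_{-\delta}^{\delta}F_b(x_b(u,v))\,dv
=\delta\,[F_b(w_+)+F_b(w_-)]\pm\int_{w_-}^{w_+}\chi(\eta_b(u,w))\,dF_b(w),
\]
with a sign that does not depend on $u$. The measure $dF_b$ is finite and positive. The formula for $\chi$, applied to whichever of $\pm\eta_b$ is convex, shows that the right-hand side is a difference of convex functions of $u$. Integration of the relation over $v\in[-\delta,\delta]$ now gives the same property for $2\delta c_aF_a(u)$.
\end{proof}

If $1_a\in W$, then (\ref{eq:basic}) remains true on $B$ when $F_a$ is replaced by the identity. \emph{This replacement is made as long as the frame $B$ is in use.} The normalisation (\ref{eq:norm}) is not affected.

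For $\xi\in\R^n$ let $T_\xi$ be the span of the functions $H_j+\xi_j$ on $B$. Then $V=T_\xi\oplus\R1$.

\begin{lemma}\label{lem:good}
Every non-empty open subset of $\D$ contains a ball $\Omega$, with generic centre, such that each $F_a$, $a\in B$, is Lipschitz on $x_a(\Omega)$, and such that almost everywhere in $\Omega$
\begin{equation}\label{eq:first}
\kappa_a:=F_a'(x_a)>0\quad(a\in B),\qquad \kappa\,T_{\xi(\theta)}\subset W.
\end{equation}
\end{lemma}

\begin{proof}
Start near a generic point, where Lemma \ref{lem:dc} applies. A strictly increasing difference of convex functions is locally Lipschitz. Its right derivative is right-continuous and is positive somewhere in each interval, hence on a subinterval. Shrink the open set, for one $a$ after the other, so that $x_a$ takes values in such a subinterval. Then take a small ball around a generic point of what remains.

By Lemma \ref{lem:coord}, preimages of null sets under $x_a$ are null in this ball. So the chain rule applies almost everywhere, and gives $\partial y/\partial\theta_j=\kappa(H_j+\xi_j)\in W$.
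\end{proof}

Such a ball will be called \emph{good}. A smaller concentric ball is good as well.

\section{Linearisation}

Condition (\ref{eq:first}) compares a central projection of the levels of $H$ with a projection of the levels of $K$. For equal dimensions this is the classical homography problem; see \cite{OT26} for generic configurations in three dimensions. Here the configurations are arbitrary. What helps is that, by Lemma \ref{lem:null}, the centre $-\xi$ is not confined to an algebraic hypersurface.

\begin{lemma}\label{lem:alt}
At least one of the following holds.
\begin{enumerate}
\item $\kappa V\subset W$ almost everywhere in every good ball.
\item There is a non-empty open set of generic vectors $\xi$, for each of which there exist a space $S\subset\R^B$ of dimension $n+1$ and a strictly positive $\mu\in S$ such that
\begin{equation}\label{eq:prod}
S\,T_\xi\subset U,\qquad \mu V\subset U,\qquad\mbox{where }U=W+\R\mu .
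\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X$ be the set of $\xi$ for which some strictly positive $\mu\notin W$ satisfies $\mu T_\xi\subset W$. This set is semialgebraic. If its interior is empty, it lies in the zero set of a non-zero polynomial. Lemma \ref{lem:null} and (\ref{eq:first}) then give $\kappa\in W$ almost everywhere, and the first alternative holds.

Otherwise $\mu$ can be chosen as a $C^1$ function of $\xi$ on a non-empty open set of generic vectors. Indeed, a semialgebraic family of non-empty sets has a semialgebraic selection, and a semialgebraic map on an open set is $C^1$ on a dense open subset \cite[Chapters 6, 7]{D98}. Differentiation of $\mu(H_j+\xi_j)\in W$ gives
\[
(\partial_i\mu)(H_j+\xi_j)+\delta_{ij}\,\mu\in W.
\]
So the span $S$ of $\mu,\partial_1\mu,\dots,\partial_n\mu$ satisfies (\ref{eq:prod}). Suppose $r_0\mu+\sum_i r_i\partial_i\mu=0$. Multiplication by $H_j+\xi_j$ gives $r_j\mu\in W$, so $r_j=0$ for $j\ge1$. Then also $r_0=0$. Hence $\dim S=n+1$.
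\end{proof}

Spaces with a small product are the subject of the analogues, due to Mirandola and Z\'emor \cite{MZ15}, of the theorems of Kneser and Vosper. The use made of (\ref{eq:prod}) below is in their spirit. It needs only the following instance of Kronecker's normal form for a pencil. Given a function $\tau$, let $\Pol_k$ be the space of polynomials in $\tau$ of degree at most $k$, with $\Pol_{-1}=0$.

\begin{lemma}\label{lem:kron}
Let $S$ be a space of functions on a finite set, with $\dim(S+\tau S)\le\dim S+1$. Then $S=S_0\oplus s\Pol_{k-1}$ for some function $s$, where $\tau S_0\subset S_0$ and $k=\dim S-\dim S_0$.
\end{lemma}

\begin{proof}
If $\tau S\subset S$, take $k=0$. Otherwise $S'=\{v\in S:\tau v\in S\}$ has codimension one in $S$, and $S'+\tau S'\subset S$. If $\tau S'\subset S'$, take $S_0=S'$ and $k=1$. If not, then $S=S'+\tau S'$, and the statement for $S'$, known by induction on the dimension, implies that for $S$.
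\end{proof}

\section{At most $n$ Hamiltonians}

In this Section $m\le n$, and one of the following conditions is assumed.
\begin{itemize}
\item[(A)] $n\ge3$, and the levels form neither a pyramid nor a circuit.
\item[(B)] $n=2$, there are at least seven levels, and every line misses at least three of them.
\end{itemize}

The frame is chosen as follows. Take an affine basis consisting of levels and, for each of its points, another such basis which avoids that point. Add levels until there are at least $n+3$, and at least seven in case (B). Then, for each line through two of the levels chosen so far, include $n+1$ levels off that line, or all of them if there are fewer. Let $B$ contain one event for each chosen level. Then $H(B)$ is not a pyramid, and
\begin{itemize}
\item[($*$)] a line which misses at most $n$ points of $H(B)$ contains all levels outside $H(B)$.
\end{itemize}

One more observation is needed. Let the levels of $C\subset B$ form a circuit. Then $V_C$ is the orthogonal complement of a vector $c$ without zero entries. If $\rho V_C\subset V_C$, then $\rho c$ is a multiple of $c$. Therefore
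\begin{equation}\label{eq:circ}
\rho V_C\subset V_C\quad\mbox{implies that $\rho$ is constant on $C$.}
\end{equation}

\begin{proposition}\label{prop:key}
Every non-empty open subset of $\D$ contains a good ball in which $\kappa V=W$ almost everywhere.
\end{proposition}

\begin{proof}
Since $\dim W\le n+1$, it suffices to prove $\kappa V\subset W$. So assume the second alternative of Lemma \ref{lem:alt}, and take $\xi,S,\mu,U$ as given there.

\medskip\noindent\emph{Step 1: the form of $S$ and $U$.}
The vectors $\xi+H(a)$, $a\in B$, are pairwise independent. Hence there exist $t_0,t_1\in T_\xi$ such that $t_0$ has no zeros and $\tau=t_1/t_0$ is injective on $B$. One has $t_0(S+\tau S)\subset U$ and $\dim U\le n+2$, so Lemma \ref{lem:kron} applies. As $\tau$ is injective, the invariant space $S_0$ equals $\R^J$ for some $J\subset B$. Put $L=B\setminus J$. Then
\[
|J|=n+1-k,\qquad |L|\ge k+2.
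\]
Because $S$ contains the positive function $\mu$, one has $k\ge1$, and $s$ has no zeros on $L$. Thus $S+\tau S$ has dimension $n+2$, and
\begin{equation}\label{eq:SU}
S=\R^J\oplus s\Pol_{k-1},\qquad U=\R^J\oplus t_0s\Pol_k .
\end{equation}

\medskip\noindent\emph{Step 2: case} (B).
The function $\mu$ belongs to both spaces in (\ref{eq:SU}). Hence $q(\tau)=t_0r(\tau)$ on $L$, for polynomials $q\ne0$ and $r$ of degrees at most $k-1$ and $k$. Regard $t_0,t_1$ as coordinates on the plane of the levels, with origin $P=-\xi$. The non-zero polynomial
\[
t_0^{k-1}q(t_1/t_0)-t_0^kr(t_1/t_0)
\]
vanishes on $H(L)$. Multiply it by the equations of the $3-k$ lines joining $P$ to the points of $H(J)$. The result has degree at most three, vanishes on $H(B)$, and vanishes to second order at $P$. The existence of such a cubic is a rank condition which is polynomial in $P$. It holds on an open set, hence for all $P$. It is now shown to fail for some $P$.

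Suppose a line contains four points of $H(B)$. Take $P$ on no line spanned by $H(B)$. The cubic contains the given line, and the residual conic is singular at $P$. Its real points lie on at most two lines through $P$, so it contains at most two points of $H(B)$. But by (B) and ($*$) at least three points of $H(B)$ are off the line.

Suppose no four points are collinear. By the Sylvester-Gallai theorem some line contains exactly two points of $H(B)$. Five of the other points determine a unique conic, which does not contain this line. Take $P$ on the line, off the conic and outside $H(B)$. The cubic has four zeros on the line, counted with multiplicity, and so contains it. The residual conic passes through $P$ and the five points, a contradiction. Thus the second alternative does not occur in case (B).

\medskip\noindent\emph{Step 3: in case} (A), \emph{all levels but $n$ are collinear.}
Let $t\in T_\xi$. By (\ref{eq:prod}) and (\ref{eq:SU}) there are polynomials $r_j$ of degree at most $k$ such that
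\[
(t/t_0)\,\tau^j=r_j(\tau)\quad\mbox{on }L,\qquad 0\le j<k.
\]
The polynomials $r_{j+1}(X)$ and $Xr_j(X)$ agree at $k+2$ points, so they are equal. Hence $r_{k-1}=X^{k-1}r_0$ and $\deg r_0\le1$. This shows that the restriction of $T_\xi$ to $L$ has dimension at most two. Since $n\ge3$ and $\xi$ is generic, $H(L)$ lies on a line.

A spanning set with fewer than $n$ points off some line is a pyramid. Therefore $k=1$, $|J|=n$, and no point of $H(J)$ is on the line. By ($*$), all other levels of the model are on it. Comparison of dimensions shows that
\[
U=\R^J\oplus\mu V_L ,
\]
and that $W$ is a hyperplane in $U$. The objects $J,L,\mu,U$ are kept fixed from here on.

\medskip\noindent\emph{Step 4: two equations.}
Take a good ball $\Omega$ in the given open set. For generic $\theta$ the restriction of $T_{\xi(\theta)}$ to $L$ equals $V_L$. So (\ref{eq:first}) gives $\kappa V_L\subset\mu V_L$ almost everywhere. In particular $\kappa V\subset U$. Any three points of $H(L)$ form a circuit, so by (\ref{eq:circ}) the number $F_b'(x_b)/\mu_b$ does not depend on $b\in L$. By Lemma \ref{lem:coord}, after shrinking $\Omega$, the $F_b$ with $b\in L$ are affine on $x_b(\Omega)$.

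Fix distinct $b_1,b_2\in L$. Write $\hat v=(v_{b_1},v_{b_2})$ and $z=(x_{b_1},x_{b_2})$. An element $v\in V$ is determined by $\hat v$ and its values on $J$. These are subject to a single relation
\[
\sum_{a\in J}c_av_a=\ell(\hat v),
\]
with $\ell$ a linear form on $\R^2$. No $c_a$ vanishes, since $H(B)$ is not a pyramid. The equation of the hyperplane $W\subset U$ yields constants $d_a$ and a linear form $\ell'$ such that
\[
\kappa v\in W\quad\mbox{if and only if}\quad\sum_{a\in J}d_a\kappa_av_a=\ell'(\hat v),
\]
where the constant slopes $\kappa_{b_1},\kappa_{b_2}$ have been absorbed in $\ell'$. On $\Omega$ one has accordingly
\begin{equation}\label{eq:two}
\sum_{a\in J}c_ax_a=\ell(z),\qquad \sum_{a\in J}d_aF_a(x_a)=\ell'(z)+\mbox{constant}.
\end{equation}

Suppose $\ell$ and $\ell'$ are linearly dependent. Then there is a non-zero $v\in V$ which vanishes on $J$ and has $\ell'(\hat v)=0$. It satisfies $\kappa v\in W$ almost everywhere. The set of $\xi$ with $v\in T_\xi$ is a hyperplane or is empty. By Lemma \ref{lem:null}, $V=T_{\xi(\theta)}+\R v$ almost everywhere. So $\kappa V\subset W$, as required.

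\medskip\noindent\emph{Step 5: the normalisation excludes independent $\ell,\ell'$.}
Suppose they are independent. Since $\ell\ne0$, the levels of $J$ are affinely independent, and the $x_a$, $a\in J$, are coordinates near the centre $\theta_0$ of $\Omega$. Solving (\ref{eq:two}) gives
\[
z=\sum_{a\in J}\gamma_a(x_a).
\]
The plane curve $\gamma_a$ has a non-zero derivative wherever $F_a$ is differentiable, because $c_a\ne0$.

For each event $b\in A$ with level on the line, $x_b$ is a linear function of $z$. Collecting terms in (\ref{eq:norm}) therefore gives
\[
Q(z)+\sum_{a\in J}P_a(x_a)=1 ,
\]
where $P_a$ is the total probability of the level $H(a)$. The $P_a$ are monotone. The function $Q$ is finite near $z(\theta_0)$ and is strictly convex or strictly concave. In particular it is locally Lipschitz.

Fix $a\in J$ and a value $t$, close to $x_a(\theta_0)$, at which $F_a$ and $P_a$ are differentiable. Vary $x_a$ and keep the other coordinates fixed. It follows that the derivative of $Q$ in the direction $\gamma_a'(t)$ exists and equals $-P_a'(t)$ at $z(\theta)$, for every $\theta$ near $\theta_0$ with $x_a(\theta)=t$. Now $n\ge3$, and the levels of $a,b_1,b_2$ are affinely independent. By Lemma \ref{lem:coord} these points $z(\theta)$ fill an open set. So $Q$ is affine on a segment, a contradiction.
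\end{proof}

\section{Uniqueness theorem}

The spaces $V$ and $W$ are again spaces of functions on all of $A$.

\begin{theorem}\label{thm:main}
Consider a regular model for $I_1$. Assume that $n\ge3$ and the levels form neither a pyramid nor a circuit, or that $n=2$ and condition {\rm(B)} holds. Let $I_2$ be compatible with the model, with at most $n$ Hamiltonians. Then there exist $v,w\in V$, with $w>0$, such that $W=V/w$ and
\begin{equation}\label{eq:equiv}
g_a(u)=\frac{f_a(u)+v(a)}{w(a)}\qquad\mbox{for all }a\in A,\ u\in R_a .
\end{equation}
Assume in addition that both entropies are non-stochastic. If the interiors of the $R_a$ cover $(0,1)$, or if $f$ and $g$ are real analytic on $(0,1)$, then $I_2=\lambda I_1$ for some $\lambda>0$.
\end{theorem}

\begin{proof}
Take the frame $B$ of Section 7 and a ball as in Proposition \ref{prop:key}. Since $H(B)$ is not a pyramid, $W_B=\kappa V_B$ contains no $1_a$. So none of the $F_a$ has been replaced, and each $y_a$, $a\in B$, is a linear combination of the others.

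Fix one value $\kappa^0$ with $\kappa^0V_B=W_B$. Then $(\kappa/\kappa^0)V_B=V_B$ almost everywhere in the ball. Each point $H(a)$ of $H(B)$ belongs to a circuit in $H(B)$. By (\ref{eq:circ}) there is $b\ne a$ with
\[
F_a'(x_a)/\kappa^0_a=F_b'(x_b)/\kappa^0_b\quad\mbox{almost everywhere.}
\]
By Lemma \ref{lem:coord} and the Lipschitz property, $F_a$ is affine on the image of a smaller ball. Such balls exist in every open subset of $\D$. Hence each $F_a$, $a\in B$, is locally affine on a dense open set. By Lemma \ref{lem:cont} it is affine.

The restriction map $W\to W_B$ is injective, because $\dim W_B=n+1$. So every $y_a$ with $a\notin B$ is a linear combination of the $y_b$, $b\in B$. Lemma \ref{lem:cont} applies once more, and
\[
y_a=\lambda_ax_a+\gamma_a,\qquad\lambda_a>0,\qquad a\in A .
\]
The differences $x(\theta)-x(\theta')$ span $V$, since $\alpha$ is not affine. This gives $\lambda V=W$ and $\gamma\in W$. As $1\in W$, the functions $w=1/\lambda$ and $\gamma/\lambda$ belong to $V$. This proves (\ref{eq:equiv}).

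Under either of the additional assumptions, $g=\lambda f+\gamma$ on all of $(0,1)$, with constant $\lambda>0$ and $\gamma$. Both $f$ and $g$ have integral zero, so $\gamma=0$ and $I_2=\lambda I_1$.
\end{proof}

The freedom in (\ref{eq:equiv}) cannot be reduced. For any $v,w\in V$ with $w>0$, the right-hand side evaluated at $p_\theta$ belongs to $V/w$, and this space contains the constants. Event-dependent weights also occur in the percolation example of \cite{N08}.

Condition (A) holds, for instance, for $n\ge3$ independent Ising spins in $n$ external fields. It also holds for the independence model of an $r\times s$ table with $r\ge2$ and $s\ge3$. The levels of the $2\times2$ table form a circuit.

\section{Pyramids and circuits}

\begin{theorem}\label{thm:converse}
Consider a regular model for $I_1$ on a finite alphabet, whose levels form a pyramid or a circuit. Every non-empty open subset of $\D$ contains a ball on which the model is compatible with an entropy $I_2$, with the same Hamiltonians, such that some $g_a$ is not an affine function of $f_a$ on the values that occur. If $I_1$ is non-stochastic, then $I_2$ can be chosen non-stochastic.
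\end{theorem}

\begin{proof}
Number the levels by $i$. Let $x_i$ be the common value of the $x_a$ at level $i$, and let $P_i(x_i)$ be the total probability of that level. Choose a small closed ball on which the ranges of the $x_i$ are disjoint and interior to $x_i(\D)$. The $P_i$ are Lipschitz on these ranges. By Lemma \ref{lem:stat} it suffices to find strictly increasing $F_i$, not all affine, with $(F_i(x_i))_i\in V$.

For a pyramid, take $F_i(x)=x+\epsilon x^2$ at the apex and $F_i(x)=x$ elsewhere. This works because the indicator function of the apex belongs to $V$.

For a circuit, $V$ is described by one equation $\sum c_iv_i=0$, with all $c_i\ne0$. Take
\[
F_i(x)=x+\frac{\epsilon}{c_i}\Big(P_i(x)-\frac1{n+2}\Big).
\]
The normalisation gives $\sum c_iF_i(x_i)=0$. No $F_i$ is affine, since $P_i$ is strictly convex or strictly concave.

For small $\epsilon\ne0$ the $F_i$ are strictly increasing, and their ranges are still disjoint and in the same order. They are then restrictions of one continuous strictly increasing function. This proves the last statement.
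\end{proof}

\section{Common parameters}

In the setting of \cite{N08} the model satisfies the variational principle for $I_2$ with the same parameters. For positive probabilities this implies
\begin{equation}\label{eq:common}
g_a(p_{\theta,a})=-\beta(\theta)-\theta\cdot K(a)
\end{equation}
for some function $\beta$ and Hamiltonians $K=(K_1,\dots,K_n)$. Under this assumption the exceptional configurations disappear.

\begin{theorem}\label{thm:common}
Consider a regular model for $I_1$ with $n\ge2$, and assume (\ref{eq:common}). There are constants $\lambda>0$ and $\gamma$ such that $g_a=\lambda f_a+\gamma$ on $R_a$ for all $a$. If both entropies are non-stochastic and $\bigcup_aR_a$ is dense in $(0,1)$, then $I_2=\lambda I_1$.
\end{theorem}

\begin{proof}
Take events $a,b,c$ with non-collinear levels, and a frame containing them. One has $y_a-y_b=\theta\cdot(K(a)-K(b))$, and similarly for $c$. Monotone functions are differentiable almost everywhere. By Lemma \ref{lem:coord}, almost everywhere near a generic point the linear system
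\begin{align*}
K(a)-K(b)&=\kappa_a(\xi+H(a))-\kappa_b(\xi+H(b)),\\
K(a)-K(c)&=\kappa_a(\xi+H(a))-\kappa_c(\xi+H(c))
\end{align*}
has a solution $(\kappa_a,\kappa_b,\kappa_c)$. So its augmented matrix has rank at most three. By Lemma \ref{lem:null} this holds for all $\xi\in\R^n$.

Let $-\xi$ be the midpoint of $H(a)$ and $H(b)$. The coefficient matrix then has rank three, so the system is solvable. The first equation gives $K(a)-K(b)=\lambda_{ab}(H(a)-H(b))$. The same holds for the other two sides of the triangle. Summing over the sides shows that the three factors have a common value $\lambda$.

The functions $G_e(x)=F_e(x)-\lambda x$, $e\in\{a,b,c\}$, now satisfy $G_a(x_a)=G_b(x_b)=G_c(x_c)$. By Lemma \ref{lem:level}, for each interior point $t$ of $x_a(\D)$ the function $G_b$ equals $G_a(t)$ on some interval. There are only countably many such values. So the continuous function $G_a$ is constant, and $F_a,F_b,F_c$ are restrictions of one affine function. Any two events with distinct levels belong to such a triple, which proves the first statement. The second follows by continuity and integration over $(0,1)$.
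\end{proof}

\section{Additional Hamiltonians}

If $1_a$ is added to the Hamiltonians, then $g_a$ can be chosen freely. Each additional Hamiltonian thus frees one event. For levels in general position nothing better is possible with fewer than $2n-1$ Hamiltonians.

\begin{theorem}\label{thm:more}
Consider a regular model for $I_1$ with $n\ge3$ and $|A|\ge2n+2$, in which any $n+1$ events have affinely independent levels. Let $I_2$ be compatible with the model, with $m\le2n-2$ Hamiltonians. Then $m\ge n$, and at most $m-n$ events satisfy $1_a\in W$. For every other event, $g_a$ is an affine function of $f_a$ on $R_a$.
\end{theorem}

\begin{proof}
Let $B$ be any set of $2n+2$ events. It is first shown that the second alternative of Lemma \ref{lem:alt} is impossible.

Assume that it holds. Since $\dim U\le2n$, there is a two-dimensional space $Z\subset\R^B$ orthogonal to $U$. A non-zero element of $Z$ is orthogonal to $\mu V_B$, so its support has at least $n+2$ events. Let $B'$ be the union of these supports. At each event some non-zero element of $Z$ vanishes, so $|B'|\ge n+3$. Choose a basis $c_0,c_1$ of $Z$, with $c_0$ nowhere zero on $B'$, and put $\tau=c_1/c_0$ on $B'$.

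A non-zero element of $T_\xi$ has at most $n-1$ zeros. So the restriction $T'$ of $T_\xi$ to $B'$ has dimension $n$. By (\ref{eq:prod}), $ZT_\xi$ is orthogonal to $S$. Hence $\dim(T'+\tau T')\le n+1$, and Lemma \ref{lem:kron} applies. An eigenvector of $\tau$ with eigenvalue $\rho$ vanishes on the support of $c_1-\rho c_0$, and so cannot belong to $T'$. The invariant part is therefore zero, and $T'=s\Pol_{n-1}$.

Choose disjoint sets $B_1,B_2\subset B'$ of $n-3$ and six events. The elements of $T'$ vanishing on $B_1$ form a three-dimensional space, with basis
\[
t_j=\tau^js\prod_{b\in B_1}(\tau-\tau_b),\qquad j=0,1,2.
\]
These satisfy $t_0t_2=t_1^2$ on $B_2$. Project from the affine span of $H(B_1)$ to projective three-space; for $n=3$ no projection is needed. The set $H(B_2)$ becomes six points, no four coplanar, and $-\xi$ becomes a point $P$. The $t_j$ form a basis of the linear forms vanishing at $P$. So the six points lie on a quadric which is singular at $P$.

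This is an algebraic condition on $P$, the one which defines the classical Weddle surface. It does not hold identically. Indeed, take $P$ in the plane of three of the points, off the lines joining them and off the plane of the other three. A quadric as above contains three lines through $P$ in the first plane, hence that plane. The residual plane must contain $P$ and the other three points, which is impossible. There are finitely many choices of $B_1,B_2$, so $\xi$ is confined to a proper algebraic subset. This contradicts the openness in Lemma \ref{lem:alt}.

Thus, for every such $B$, one has $\kappa V_B\subset W_B$ almost everywhere in every good ball. The set $J=\{a:1_a\in W\}$ has at most $m+1$ elements. Take $B\supset J$. Then $W_B$ contains $\kappa V_B+\R^J$, which has dimension $\min(2n+2,\,n+1+|J|)$. This gives $|J|\le m-n$.

Let $a\notin J$. There is a function $c$ orthogonal to $W$ whose support $C$ contains $a$ and has at most $m+2\le2n$ events. Take $B\supset C$. No $F_b$ with $b\in C$ is replaced, and almost everywhere in a good ball
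\[
\sum_{b\in C}c_bv_bF_b'(x_b)=0\qquad\mbox{for all }v\in V.
\]
Given $b\in C$, choose $v$ with $v_b\ne0$ which vanishes at $\min(n,|C|-1)$ other events of $C$. At most $n$ terms remain. By Lemma \ref{lem:coord}, $F_b$ is affine on the image of a smaller ball. So all $F_b$, $b\in C$, are locally affine on dense open sets, and Lemma \ref{lem:cont} shows that $F_a$ is affine.
\end{proof}

\section{Examples}

\paragraph{The number $2n-1$ is attained.}
Let $N\ge2n+2$. Put $t_a=a$ for $1\le a<N$ and $t_N=N^2$, and let $H_j(a)=t_a^j$. The levels are in general position, and $V$ consists of the polynomials in $t$ of degree at most $n$.

Choose a small $r$ orthogonal to $V$, with $r_N>0$, and put $v^0=t_N-r_N/2-t$. Then $v^0+r$ is positive, while $v^0$ is negative at $N$ and positive elsewhere. Rescale $v^0$ and $r$ together so that $v^0+r$ has Euclidean norm one. The distributions
\[
p_a=(v_a+r_a)^2,\qquad v\in V\mbox{ near }v^0,\quad|v|=|v^0|,
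\]
form a regular model for $f_a(u)=\sqrt u-r_a$. Indeed, $\sum v^0_a>0$, so the sphere is locally a graph over the non-constant coefficients of $v$.

Let $\bar t$ be the mean of the $t_a$. The function $w=\bar t-t$ has sum zero and the same signs as $v^0$. Hence
\[
g_a=\frac{f_a^2-(v_a^0)^2}{w_a}
\]
is strictly increasing on the relevant interval. The function $(g_a(p_a))_a$ belongs to the space of all $q/w$, where $q$ is a polynomial of degree at most $2n$ with $\sum_a q(t_a)=0$. This space contains the constants and has dimension $2n$. So $I_2$ is compatible with $2n-1$ Hamiltonians, although no $g_a$ is an affine function of $f_a$.

\paragraph{Two parameters.}
The criterion (A) is not valid for $n=2$. The example uses the five-term relation of the dilogarithm, which underlies Bol's web \cite{PP15}, and the five-periodic recurrence of frieze patterns \cite{Co71}.

Take indices modulo five, and let $\varphi=(\sqrt5-1)/2$. The equations $1-u_a=u_{a-1}u_{a+1}$ define a surface through $(\varphi,\dots,\varphi)$, with $u_0,u_2$ as coordinates. Work near that point. With $\sigma(u)=-u\ln u-(1-u)\ln(1-u)$ put
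\[
\omega(u)=\frac15-\int_\varphi^u\frac{\sigma(s)\,ds}{s(1-s)},\qquad \psi_t(u)=\ln(1-u)-t\ln u .
\]
Write $l_a=\ln u_a$. On the surface,
\[
d\omega(u_a)=(l_{a-1}+l_{a+1})\,dl_a-l_a\,d(l_{a-1}+l_{a+1}).
\]
These forms add up to zero, so $p_a=\omega(u_a)$ is a probability distribution.

Define $f$ by $f(\omega(u))=\psi_\varphi(u)$. Then $f'(\omega(u))=(u+\varphi(1-u))/\sigma(u)$. This is positive and increases with $u>1/2$, while $\omega$ decreases. So $f$ is strictly increasing and strictly concave. For any $t\in\R^5$ one has
\[
\psi_{t_a}(u_a)=(M_tl)_a:=l_{a-1}+l_{a+1}-t_al_a .
\]
If all $t_a$ equal $\varphi=2\cos(2\pi/5)$, the range of $M_t$ is spanned by $1$, $\cos(4\pi a/5)$ and $\sin(4\pi a/5)$. So (\ref{eq:model}) holds, with the vertices of a regular pentagon as levels. The continuous map from the surface to $\theta$ is injective, since $\theta$ determines $p$. Its image is therefore open, and the model is regular.

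Now fix another point $u'$ of the surface, close to $(\varphi,\dots,\varphi)$, and put $t_a=u'_{2a}$. Then $t_at_{a+1}=1-t_{a+3}$. The vector $(0,1,t_1,-t_4,-1)$, indexed by $0,\dots,4$, lies in the kernel of $M_t$. So does the vector obtained by shifting all indices by one. Hence $M_t$ has rank at most three. Its range contains the positive function $M_t1=2-t$. Therefore
\[
g_a(\omega(u))=\psi_{t_a}(u)/(2-t_a)
\]
defines an entropy which is compatible with two Hamiltonians. If $t_a\ne\varphi$, then $g_a$ is not an affine function of $f$. Yet a pentagon is neither a pyramid nor a circuit.

\paragraph{One parameter.}
Take three events, $H=(0,1,1)$, and $f(u)=1+\ln u$. For $\theta>\ln(2/3)$ the model consists of the distributions $(1-2u,u,u)$ with $0<u<3/8$. Its probabilities cover $(0,1)$.

Let $k_0\ne0$ be smooth, with compact support in $(0,1/8)$ and integral zero. Put $k(u)=k_0(u)+k_0((1-u)/2)$. For small $\epsilon\ne0$ the function $g=f+\epsilon k$ defines a non-stochastic entropy $I_2$. One has $k(1-2u)=k(u)$ for $0<u<3/8$. So (\ref{eq:common}) holds with $K=H$, and by concavity the variational principle holds for both entropies with the same parameters.

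The two entropies agree at the uniform distribution. At $((1-u)/2,u,(1-u)/2)$, with $u<1/8$, they differ by $\epsilon\int_0^uk_0$. They are therefore not proportional. Thus Theorem \ref{thm:common} does not extend to $n=1$, and Theorem 4 of \cite{N08} needs a further hypothesis in that case. With stochastic entropies the example works for all $\theta\in\R$: use only the second term of $k$ for the first event, and only the first term for the other two.

\paragraph{A model which is not regular.}
Take $N$ events with arbitrary levels spanning $\R^n$, and single out one event $a$. Near $u=1/N$ put $f_a(u)=\ln(Nu)$, and $f_b(u)=u-1/N$ for $b\ne a$. Equation (\ref{eq:model}) defines a model for small $\theta$. On it,
\[
(N-1)f_a(p_a)+p_a-\frac1N=\sum_{b\ne a}\big[f_a(p_a)-f_b(p_b)\big]
\]
is linear in $\theta$. Hence $g_a(u)=Nf_a(u)+u-1/N$ and $g_b=f_b$ satisfy (\ref{eq:common}) for suitable $K$, although $g_a$ is not an affine function of $f_a$. So the third condition in the definition of a regular model cannot be omitted from Theorems \ref{thm:main}, \ref{thm:common} and \ref{thm:more}.

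\section{Discussion}

Theorems \ref{thm:main} and \ref{thm:converse} settle the local uniqueness problem for regular models with at least three parameters on a finite alphabet, when the second entropy uses no more Hamiltonians than the first. The criterion involves only the affine geometry of the levels. Its sufficiency extends to countable alphabets. Compared with \cite{N08}, the second entropy has to satisfy only the maximum entropy principle, its multipliers are free, and an arbitrarily small piece of the model suffices to obtain (\ref{eq:equiv}). For non-stochastic analytic entropies such a piece already forces proportionality.

Theorem \ref{thm:more} makes the distinction between families quantitative. Under its hypotheses, a description of the model by an entropy that is inequivalent at every event needs at least $2n-1$ Hamiltonians, and Section 12 shows that this bound cannot be raised.

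Some cases are not settled here. For $n=2$ the pentagon shows that there are further exceptions, and configurations with five or six levels, or with all but two levels on a line, have not been classified. Theorem \ref{thm:converse} is local. It leaves open whether a complete family whose levels form a pyramid or a circuit can still determine a non-stochastic entropy, through the overlap of the ranges $R_a$.

\end{document}
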